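\documentclass[10pt,a4paper]{amsart}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[The Monge-Amp\`ere equation from point values]{Solving the Monge-Amp\`ere equation from point values of the source: optimal deterministic and randomized exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately the convex solution of $\det D^2u=f$ in a bounded convex domain $\Omega\subset\R^n$ can be recovered, in the uniform norm, from $N$ point values of $f\geq0$. For $s$-H\"older sources, $0<s\leq1$, and zero boundary values, the best worst-case error of deterministic methods is of order $N^{-s/n^2}$. Hence the finite-evaluation estimate of Nystr\"om and Vestberg has the best possible exponent. For randomized methods the best worst-case expected error is of order $N^{-(n+s)/n^2}$ if $n\geq3$, and the same up to a factor $N^\varepsilon$ if $n=2$. The upper bounds hold for all boundary values with a continuous convex extension. The main step is a distribution-free estimate: for $n\geq3$, replacing an arbitrary probability measure by the empirical measure of $N$ independent samples changes the Alexandrov solution by at most $C_n(|\Omega|/N)^{1/n}$ in expected uniform norm. This is the order of the effect of a single atom, and it is sharp.
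\end{abstract}
\maketitle

\section{Introduction}

The Dirichlet problem for the Monge-Amp\`ere equation asks for a convex function $u$ such that
\begin{align}\label{prob}
\left\{
\begin{array}{ll}
\det D^2u=f &\quad\text{in }\Omega,\\[3pt]
\phantom{\det D^2}u=g &\quad\text{on }\partial\Omega.
\end{array}
\right.
\end{align}
Throughout, $\Omega\subset\R^n$ is bounded, open and convex, $n\geq2$, $f\geq0$, and $g$ is \emph{admissible}, meaning that it extends to a convex function in $C(\bar\Omega)$. A collocation method, and in particular a method based on neural networks, sees $f$ only through finitely many values. In this paper we ask how many values are needed.

The question comes from the work of Nystr\"om and Vestberg \cite{NV}. They train input convex networks at random collocation points, experiment with singular, discontinuous and noisy sources, and report good accuracy with few points. In \cite[Lemma 6.2]{NV} they also bound the uniform error of a convex $v\in C^3(\bar\Omega)$ using finitely many evaluations. For Lipschitz $f$, the interior part of their bound is
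\begin{align}\label{NVbound}
C\Big((\Lip f+\Lip f_v)\rho+\max_{1\leq j\leq N}|f(x_j)-f_v(x_j)|\Big)^{1/n},\qquad f_v=\det D^2v,
\end{align}
where the balls $B(x_j,\rho)$ cover $\Omega$. Since $\rho\geq cN^{-1/n}$, certifying an error $\delta$ in this way takes at least of the order of $\delta^{-n^2}$ evaluations. In their last section they propose to reduce the number of evaluations, for instance through better bounds for the Lipschitz constants.

We determine how far this number can be reduced. For deterministic methods the answer is elementary: the order $\delta^{-n^2}$ cannot be improved, already for $g=0$. Random points, however, change the exponent. For $n\geq3$ and Lipschitz $f$, of the order of
\[
\delta^{-n^2/(n+1)}
\]
evaluations suffice for expected error $\delta$, and for $g=0$ no randomized method can do with fewer. In three dimensions $\delta^{-9}$ thus becomes $\delta^{-9/4}$. Theorem \ref{thm:complexity} gives the optimal randomized orders for H\"older sources, bounded measurable sources and sources in $L^r$. For $n=2$ it gives the optimal exponents, with an arbitrarily small power lost in the upper bounds. We count evaluations of $f$ only, and regard $\Omega$ and $g$ as known.

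The main result behind these bounds is Theorem \ref{thm:main}. As a special case, let $u$ solve \eqref{prob} with a probability measure as right-hand side, and let $u_N$ be the solution for the empirical measure of $N$ independent samples. Then
\begin{align}\label{emp}
\E\norm{u_N-u}_{L^\infty(\Omega)}\leq C_n\Big(\frac{|\Omega|}{N}\Big)^{1/n},\qquad n\geq3.
\end{align}
There is no assumption on the measure, no smoothness or strict convexity is required of $u$ or $\Omega$, and there is no logarithm. Note that the solution depends on the right-hand side only in a $\frac1n$-H\"older way, and that an empirical measure fluctuates by $N^{-1/2}$ even against one test function. These two facts would suggest the rate $N^{-1/(2n)}$. Estimate \eqref{emp} says instead that all the sampling errors together cost no more, up to a constant, than the loss of one sample point can cost.

Section \ref{sec:prelim} contains background and a review of earlier work. In Section \ref{sec:methods} we state the two theorems and deduce the second from the first. Section \ref{sec:influence} shows that only a bounded number of atoms can have a large influence on the solution. In Section \ref{sec:error} we use this to control the fluctuations of the solution around its mean, and then control the bias by test functions built from an obstacle problem. These two sections work on a ball, and the reduction to that case is in Appendix \ref{app}. Section \ref{sec:summary} lists what remains open.

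\section{Preliminaries: the Monge-Amp\`ere equation, earlier work, duality}\label{sec:prelim}

\subsection{The Monge-Amp\`ere equation}
The Monge-Amp\`ere measure of a convex function $v$ is $Mv(A)=|\partial v(A)|$. For every finite nonnegative Borel measure $\mu$ on $\Omega$ there is a unique convex $S(\mu)\in C(\bar\Omega)$ with $MS(\mu)=\mu$ and $S(\mu)=g$ on $\partial\Omega$, see \cite{RaTa,Ha}. We write $S_0$ for $S$ when $g=0$, and $S(f)$ for $S(f\d x)$.

We use the following facts from \cite[Chapter 2]{F}. By the comparison principle, $Mu\geq Mv$ in $\Omega$ and $u\leq v$ on $\partial\Omega$ imply $u\leq v$. Together with $M(u+v)\geq Mu+Mv$ and Alexandrov's maximum principle, this gives
\begin{align}\label{alex}
0\leq S(\mu)-S(\mu+\lambda)\leq-S_0(\lambda),\qquad
|S_0(\lambda)(x)|^n\leq C_n\diam(\Omega)^{n-1}d(x,\partial\Omega)\lambda(\Omega).
\end{align}
The operator $M$ is weakly continuous under locally uniform convergence. By \eqref{alex} and uniqueness it follows that $S(\mu_k)\to S(\mu)$ uniformly if $\mu_k\to\mu$ weakly with bounded masses.

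If $T$ is an invertible affine map and $c>0$, then
\begin{align}\label{affine}
M(c\,v\circ T^{-1})=c^n|\det T|^{-1}\,T_\#Mv .
\end{align}
Hence John's lemma and \eqref{alex} yield
\begin{align}\label{upper}
\norm{S_0(\lambda)}_\infty\leq C_n\big(|\Omega|\lambda(\Omega)\big)^{1/n}.
\end{align}
Conversely, at distance at least $d$ from $\partial\Omega$ the slopes of $S_0(\lambda)$ are at most $\norm{S_0(\lambda)}_\infty/d$. So if $\lambda$ is supported at such points, then
\begin{align}\label{lower}
\norm{S_0(\lambda)}_\infty\geq c_n\,d\,\lambda(\Omega)^{1/n}.
\end{align}

\begin{lem}\label{lem:BM}
Let $\lambda$ be the sum of a finite absolutely continuous measure and finitely many atoms. If $v_1,\dots,v_m$ are convex and $Mv_k\geq b_k^n\lambda$ for Borel functions $b_k\geq0$, then $M(\sum v_k)\geq(\sum b_k)^n\lambda$.
\end{lem}
\begin{proof}
At an atom $x$, apply the Brunn-Minkowski inequality to $\sum\partial v_k(x)$. The absolutely continuous part of $Mv$ has density $\det D^2v$, where $D^2v$ is the almost everywhere defined Hessian \cite[Section 4]{Mc}. For this part, use that $\det^{1/n}$ is superadditive on positive semi-definite matrices.
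\end{proof}

\subsection{Error estimates in the literature}
Gallistl and Tran \cite{GT} bound the uniform distance between two solutions by $\norm{f_1^{1/n}-f_2^{1/n}}_{L^n}$ and derive a posteriori estimates. V\'azquez, Lu and Nowicki \cite{VLN} continue the programme of \cite{NV} with sharp derivative bounds for convex equilibrium networks and interval arithmetic on covers of the domain. These estimates measure the residual in strong norms, in which an empirical measure need not converge.

Atomic right-hand sides are the basis of the method of Oliker and Prussner \cite{OP}. Uniform rates for it are proved in \cite{NZ}, for structured nodes and under regularity assumptions. For the second boundary value problem with an arbitrary measure, Berman \cite{Be} obtains the $H^1$ rate $h^{1/2^n}$ at spatial resolution $h$; see also the stability theory of \cite{DM}. Gonz\'alez-Sanz, Mordant and Sheng \cite{GMS} obtain fast rates for empirical transport potentials in regular problems, through a stability inequality with a second-order remainder. Our bias estimate also has a second-order remainder, but its constants must not depend on the regularity of the solution. Optimal rates for periodically oscillating measures are found in \cite{JLTT}, and a planar point cloud scheme which converges for possibly singular measures is studied in \cite{KLSS}. We do not know of an earlier sharp uniform rate that is valid for all measures.

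For linear problems, the comparison of deterministic and randomized methods is classical, see \cite{No}, and \cite{He} for elliptic equations. We use two standard devices from that theory: Bakhvalov's families of bumps for the lower bounds, and separation of the main part for the upper bounds.

\subsection{The Legendre transform on the ball}
Let $B$ be the open unit ball. If $v\in C(\bar B)$ is convex, vanishes on $\partial B$, and $Mv(B)<\infty$, we denote its Legendre transform by the corresponding capital letter,
\[
V(p)=\max_{x\in\bar B}\,(x\cdot p-v(x)),\qquad p\in\R^n.
\]
This function is convex and $1$-Lipschitz. For almost every $p$ the maximizer is unique and equals $\nabla V(p)$. Hence
\begin{align}\label{push}
\int_{\R^n}\varphi(\nabla V(p))\d p=\int_B\varphi\d Mv
\end{align}
for bounded Borel functions $\varphi$ on $\bar B$ which vanish on $\partial B$. For two such functions $u,v$, put $w=u-v$ and $W=V-U$. Testing each maximum at the maximizer of the other gives
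\begin{align}\label{sandwich}
w(\nabla U(p))\leq W(p)\leq w(\nabla V(p))\quad\text{for a.e. }p.
\end{align}
In particular $W$ vanishes outside a set of measure $Mu(B)+Mv(B)$. Since the Legendre transform is an order-reversing involution, we also have $\norm{W}_\infty=\norm{w}_\infty$.

\section{Two ways to sample the source}\label{sec:methods}

\subsection{The main results}
Fix $\varepsilon>0$ and put
\[
\kappa_N=1\quad\text{if }n\geq3,\qquad\kappa_N=N^\varepsilon\quad\text{if }n=2.
\]

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^n$, $n\geq2$, be bounded, open and convex, and let $g$ be admissible. Let $\mu_0$ be a finite nonnegative measure on $\Omega$, let $a>0$, and let $X_1,\dots,X_N$ be independent random points of $\R^n$ with arbitrary laws. Put
\[
\nu=\mu_0+a\sum_{j:\,X_j\in\Omega}\delta_{X_j},\qquad\mu=\E\nu .
\]
Then, for every $k\geq1$,
\[
\Big(\E\norm{S(\nu)-S(\mu)}_\infty^k\Big)^{1/k}\leq C\,\kappa_N\,(a|\Omega|)^{1/n},
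\]
where $C$ depends only on $n$ and $k$, and on $\varepsilon$ if $n=2$.
\end{thm}

Taking $\mu_0=0$ and $a=1/N$ gives \eqref{emp}. To see that \eqref{emp} is sharp, let $g=0$ and $\mu=\frac1{2N}\delta_{x_0}+(1-\frac1{2N})\delta_{x_1}$, with $x_0$ fixed. Then $\norm{u}_\infty\geq cN^{-1/n}$ by \eqref{lower} and comparison. With probability at least $\frac12$ no sample falls at $x_0$. In that case $u_N=S_0(\delta_{x_1})$, which tends uniformly to zero as $x_1\to\partial\Omega$.

A \emph{deterministic method} with $N$ evaluations chooses $N$ points of $\Omega$ one at a time, each depending on the values of $f$ seen so far, and returns a function on $\Omega$ which depends only on these values. A \emph{randomized method} may in addition depend, measurably, on a random seed. For a class $\mathcal F$ of sources, let $e_N^{\rm det}(\mathcal F)$ be the infimum, over deterministic methods, of the largest uniform distance between the output and $S(f)$ for $f\in\mathcal F$. Define $e_N^{\rm ran}(\mathcal F)$ in the same way, with randomized methods and expected distance. For $0\leq s\leq1$ and $1<r<\infty$ we consider the classes of Borel functions
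\begin{align*}
\mathcal H^s&=\{f:\ 0\leq f\leq1,\ |f(x)-f(y)|\leq|x-y|^s\text{ for }x\neq y\},\\
\mathcal L^r&=\{f:\ f\geq0,\ \norm{f}_{L^r(\Omega)}\leq1\}.
\end{align*}
Thus $\mathcal H^0$ allows arbitrary discontinuities, and $\mathcal L^r$ allows singularities.

\begin{thm}\label{thm:complexity}
Let $\Omega\subset\R^n$, $n\geq2$, be bounded, open and convex, and let $g=0$. For $N\geq2$,
\begin{align}
cN^{-s/n^2}&\leq e_N^{\rm det}(\mathcal H^s)\leq CN^{-s/n^2},\label{c1}\\
cN^{-(n+s)/n^2}&\leq e_N^{\rm ran}(\mathcal H^s)\leq C\kappa_NN^{-(n+s)/n^2},\label{c2}\\
cN^{-(r-1)/(nr)}&\leq e_N^{\rm ran}(\mathcal L^r)\leq C\kappa_NN^{-(r-1)/(nr)},\label{c3}
\end{align}
where $c,C>0$ depend only on $n,\Omega,s,r$, and on $\varepsilon$ if $n=2$. The upper bounds hold for every admissible $g$, with the same $C$.
\end{thm}

The next two subsections prove Theorem \ref{thm:complexity}, assuming Theorem \ref{thm:main}.

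\subsection{The methods}\label{sub:methods}
It suffices to give methods with $2N$ evaluations. Let $f\in\mathcal H^s$. Split a cube containing $\Omega$ into $\lfloor N^{1/n}\rfloor^n$ equal cubes $Q$, of diameter $\rho\leq CN^{-1/n}$. Evaluate $f$ at one point $x_Q$ of each nonempty $Q\cap\Omega$, and put $f_0=(f(x_Q)-\rho^s)_+$ on that set. Then $0\leq f-f_0\leq2\rho^s$. By \eqref{alex} and \eqref{upper}, $\norm{S(f_0)-S(f)}_\infty\leq C\rho^{s/n}$, which is the upper bound in \eqref{c1}.

Next draw $N$ independent uniform points $Y_j\in\Omega$, and keep each of them, independently, with probability $(f-f_0)(Y_j)/(2\rho^s)$. Return $S(\nu)$, where
\[
\nu=f_0\d x+a\sum_{Y_j\text{ kept}}\delta_{Y_j},\qquad a=\frac{2\rho^s|\Omega|}{N}.
\]
Then $\E\nu=f\d x$. We apply Theorem \ref{thm:main}, with the discarded points placed outside $\Omega$. Since $a\leq CN^{-(n+s)/n}$, we obtain the upper bound in \eqref{c2}.

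For $f\in\mathcal L^r$ put $T=N^{1/r}$. Replacing $f$ by $\min(f,T)$ removes mass at most $T^{1-r}=T/N$, so it changes the solution by at most $C(T/N)^{1/n}$. Now sample as above with $f_0=0$, probabilities $\min(f(Y_j),T)/T$ and $a=T|\Omega|/N$. This gives the upper bound in \eqref{c3}.

\subsection{The lower bounds}
Fix a cube compactly contained in $\Omega$ and split it into $m^n$ equal open cubes $Q_i$, where $m=\lceil(2N)^{1/n}\rceil$. Put
\[
f_i(x)=c_0m^{1-s}d(x,\R^n\setminus Q_i).
\]
A sum of distinct $f_i$ has Lipschitz constant at most $c_0m^{1-s}$ and is bounded by $Cc_0m^{-s}$. It therefore belongs to $\mathcal H^s$ if $c_0$ is small. Also, $\int f_i=cm^{-n-s}$.

Run a deterministic method on the source $0$, whose solution is $0$. At least half of the cubes contain no evaluation point. Let $f$ be the sum of the $f_i$ over these cubes. The method returns the same function for $f$ as for $0$, while $\norm{S_0(f)}_\infty\geq cm^{-s/n}$ by \eqref{lower}. This proves the lower bound in \eqref{c1}. With $s=1$, $v=0$ and a grid of points, the same example shows that the power $\rho^{1/n}$ in \eqref{NVbound} is attained, even though $\Lip f_v=0$.

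Now run a randomized method on the source $0$. It visits at most $N\leq m^n/2$ cubes, so some $Q_i$ is missed with probability at least $\frac12$. For these seeds the outputs for $0$ and $f_i$ coincide. The two expected errors therefore add up to at least
\[
\tfrac12\norm{S_0(f_i)}_\infty\geq cm^{-(n+s)/n}.
\]
This proves the lower bound in \eqref{c2}. For \eqref{c3}, use $f_i=|Q_i|^{-1/r}1_{Q_i}$ instead. \qed

\subsection{Error estimation and the effect of noise}
Let $f\in\mathcal H^s$, $u=S(f)$, and let $\nu$ be as in Subsection \ref{sub:methods}. By Theorem \ref{thm:main} and Markov's inequality, with probability at least $1-C_k\tau^{-k}$ we have
\[
\big|\,\norm{v-u}_\infty-\norm{v-S(\nu)}_\infty\big|\leq\tau\kappa_NN^{-(n+s)/n^2}
\]
for all $v\in C(\bar\Omega)$ at once. This estimates the error of a trained network from both sides and uses no bound on its derivatives. It does require computing $S(\nu)$.

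Suppose next that evaluations return independent noisy values in $[0,T]$, with conditional mean $f(Y_j)$. If $Y_j$ is kept with probability equal to the returned value divided by $T$, then the kept points have the same law as without noise. The expected error is thus at most $C\kappa_N(T/N)^{1/n}$. This fails for additive standard Gaussian noise. There the laws of the data for $f=0$ and $f=N^{-1/2}$ have relative entropy $\frac12$, so by Pinsker's inequality every method has expected error at least $cN^{-1/(2n)}$ for one of these two sources when $g=0$.

\section{The influence of a single point}\label{sec:influence}

In this section and the next, $\Omega=B$, $g=0$ and $a=1$. We put $n'=n/(n-1)$. Constants depend only on $n$ and on the exponents that appear.

Let $\mu_0$ be finite and absolutely continuous, let $x_1,\dots,x_N\in B$ be distinct, and put $\nu=\mu_0+\sum\delta_{x_j}$ and $\nu_j=\nu-\delta_{x_j}$. Define
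\[
v=S(\nu),\quad v_j=S(\nu_j),\quad w_j=v_j-v,\quad W_j=V-V_j,\quad h_j=\norm{w_j}_\infty .
\]
By \eqref{alex}, both $w_j$ and $W_j$ take values in $[0,h_j]$, and $h_j\leq C$. The first two estimates below are nonlinear forms of the $L^{n'}$ bound for the Green's function of the linearized operator, for which see \cite{Le}. The third uses a variant of Alexandrov's estimate for the difference of two convex functions; see \cite{JTX} for other estimates of this kind.

\begin{lem}\label{lem:influence}
For all $x\in\bar B$, $p\in\R^n$, $t>0$ and $j$,
\begin{gather}
\sum_iw_i(x)^{n'}\leq C,\qquad\sum_iW_i(p)^{n'}\leq C,\label{infA}\\
|\{W_j>t\}|\leq\nu(\{w_j>t\})\leq Ct^{-n'},\label{infB}\\
\sum_ih_i^q\leq C\quad\text{for every }q\geq n+2n'.\label{infC}
\end{gather}
\end{lem}

\begin{proof}
\emph{Proof of \eqref{infA}.} Let $t_i\geq0$ with $\sum t_i\leq1$, and let $\varphi=S(\sum t_i^n\delta_{x_i})$. By Lemma \ref{lem:BM}, the convex function
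\[
\psi=\Big(1-\sum t_i\Big)v+\sum t_iv_i+\varphi
\]
satisfies $M\psi\geq\nu$. Indeed, the coefficients $b_k$ in that lemma sum to $(1-t_i)+t_i$ at $x_i$, and to $1$ away from the atoms. Hence $\psi\leq v$, that is,
\[
\sum t_iw_i\leq-\varphi\leq C\Big(\sum t_i^n\Big)^{1/n}.
\]
By homogeneity this holds for all $t_i\geq0$, and duality gives the first bound. The second follows from $W_i\leq w_i(\nabla V)$ and continuity.

\emph{Proof of \eqref{infB}.} The first inequality follows from \eqref{sandwich} and \eqref{push}. For the second, define, with $u=S(\lambda)$,
\[
J(\lambda)=\int_{\R^n}(U(p)-|p|)\d p+\int_Bu\d\lambda.
\]
This is finite by \eqref{sandwich}. Integrating \eqref{sandwich} for the pair $S(\lambda)$, $S(\lambda+\eta)$, where $\eta\geq0$, gives
\[
\int S(\lambda+\eta)\d\eta\leq J(\lambda+\eta)-J(\lambda)\leq\int S(\lambda)\d\eta .
\]
Subdividing and using the continuity of $S$, we get
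\[
J(\lambda+\eta)-J(\lambda)=\int_0^1\!\!\int S(\lambda+s\eta)\d\eta\d s .
\]
Let $A=\{w_j>t\}\setminus\{x_j\}$ and $\eta=\nu|_A$. We compute $J(\nu+\theta\eta)-J(\nu_j)$ by adding $\delta_{x_j}$ and $\theta\eta$ in the two possible orders. With $\lambda_s=\nu_j+s\delta_{x_j}$, this yields
\begin{align}\label{symmetry}
\int_0^\theta\!\!\int\big[S(\nu_j+\tau\eta)-S(\nu+\tau\eta)\big]\d\eta\d\tau
=\int_0^1\big[S(\lambda_s)-S(\lambda_s+\theta\eta)\big](x_j)\d s .
\end{align}
Since $\eta=\lambda_s|_A$, Lemma \ref{lem:BM} gives
\[
M\big(S(\lambda_s)+\theta S(\eta)\big)\geq(1+\theta1_A)^n\lambda_s\geq\lambda_s+\theta\eta .
\]
By comparison, the right-hand side of \eqref{symmetry} is at most $\theta\norm{S(\eta)}_\infty\leq C\theta\nu(A)^{1/n}$. Dividing by $\theta$ and letting $\theta\to0$, we find
\[
t\,\nu(A)\leq\int w_j\d\eta\leq C\nu(A)^{1/n}.
\]
So $\nu(A)\leq Ct^{-n'}$. The atom at $x_j$ can contribute only if $t<h_j\leq C$, and then $1\leq Ct^{-n'}$.

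\emph{Proof of \eqref{infC}.} Fix $j$, write $h=h_j>0$, and let $w_j$ attain its maximum at $x_0\in B$. Put
\[
A=\{w_j>h/2\},\qquad\psi=\max(v_j-h/2,\,v).
\]
Then $\psi$ is convex, $\psi\geq v$, $\{\psi>v\}=A$, and $\psi(x_0)-v(x_0)=h/2$. Let $\ell$ be a supporting affine function of $\psi$ at $x_0$, and let
\[
Z=\{e:\ x_0+e\in\bar B,\ (\psi-\ell)(x_0+e)\leq h/4\}.
\]
This is a convex body with $0$ in its interior. For $e\in Z$, convexity gives
\[
(v-\ell)(x_0+e/2)\leq-h/4+h/8<0\leq(\psi-\ell)(x_0+e/2).
\]
Thus $x_0+Z/2\subset A$.

Now let $p\in(h/4)Z^\circ$, where $Z^\circ$ is the polar body. We claim that
\[
p\cdot(x-x_0)-(\psi-\ell)(x)\leq h/4\quad\text{for all }x\in\bar B.
\]
This is clear if $x-x_0\in Z$. Otherwise $x-x_0=se$ with $s>1$ and $e\in\partial Z$. Then $x_0+e\in B$, so $(\psi-\ell)(x_0+e)=h/4$, and by convexity $(\psi-\ell)(x)\geq sh/4\geq p\cdot(x-x_0)$. This proves the claim. The function $p\cdot(x-x_0)-(v-\ell)(x)$ is therefore at most $h/4$ outside $A$, and it equals $h/2$ at $x_0$. Its maximum is attained in $A$, which means that $p+\nabla\ell\in\partial v(A)$.

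By Mahler's inequality $|Z||Z^\circ|\geq c_n$, see \cite{Sch}, we conclude that
\[
|A|\,\nu(A)\geq(h/8)^n|Z||Z^\circ|\geq ch^n .
\]
With \eqref{infB} this gives $|A|\geq ch^{n+n'}$, and so $\int_Bw_j^{n'}\d x\geq ch_j^{n+2n'}$. Summing over $j$ and using \eqref{infA} proves \eqref{infC} for $q=n+2n'$. Larger $q$ follow since $h_j\leq C$.
\end{proof}

\section{Estimating the error}\label{sec:error}

We now prove Theorem \ref{thm:main} when $\Omega=B$, $g=0$, $a=1$, and $u=S(\mu)$ satisfies
\begin{align}\label{model}
u\in C^\infty(\bar B),\qquad D^2u>0\text{ on }\bar B,\qquad u=\tfrac\Lambda2(|x|^2-1)\text{ near }\partial B
\end{align}
for some $\Lambda>0$. No constant will depend on $u$ or $\Lambda$, which is what allows us to remove these assumptions in Appendix \ref{app}.

Under \eqref{model}, $\nabla u$ is a diffeomorphism from $\bar B$ onto the closure of $B_\Lambda=\{|p|<\Lambda\}$, with inverse $\nabla U$. For $|p|\geq\Lambda$ we have $\nabla U(p)=p/|p|$. Since $\mu$ is absolutely continuous, so is $\mu_0$, and the points $X_j$ that lie in $B$ are almost surely distinct. Hence Lemma \ref{lem:influence} applies to $v=S(\nu)$. If $X_j\notin B$ we put $v_j=v$, so that $w_j$, $W_j$ and $h_j$ vanish.

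We write $\norm{\cdot}_\beta$ for the $L^\beta$ norm on the product of $\R^n$ and the probability space, and we put
\[
w=u-v,\quad W=V-U,\quad x=\nabla U(p),\quad y=\nabla V(p),\quad D=w(y)-w(x).
\]
By \eqref{sandwich}, $D\geq0$ and
\begin{align}\label{bregman}
u(y)-u(x)-p\cdot(y-x)=w(y)-W(p)\leq D .
\end{align}
Both $W$ and $D$ are bounded and vanish outside a set of finite measure, so all their norms are finite. We shall estimate $W-\E W$ directly, $D$ in terms of $W$, and $\E W$ in terms of $D$.

\subsection{Fluctuations}
The first step of the following proof is a standard moment inequality, compare \cite{BBLM}.

\begin{lem}\label{lem:fluct}
There is $\beta_0=\beta_0(n)\geq4$ such that, for $\beta\geq\beta_0$,
\[
\norm{W-\E W}_\beta^\beta\leq C\quad\text{if }n\geq3,\qquad\norm{W-\E W}_\beta^\beta\leq CN^2\quad\text{if }n=2.
\]
\end{lem}

\begin{proof}
Fix $p$, and let $Y=W(p)-\E W(p)$ and $\sigma^2=\sum_jW_j(p)^2$. The Efron-Stein inequality states that $\Var G\leq\sum_j\E(G-G_j)^2$ whenever $G$ is a function of $X_1,\dots,X_N$ and $G_j$ is a function of the variables other than $X_j$. Since $Y-W_j(p)$ does not depend on $X_j$, it gives
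\[
\E Y^2\leq\E\sigma^2,\qquad\Var|Y|^{\beta/2}\leq C\,\E\big[(|Y|+\sigma)^{\beta-2}\sigma^2\big].
\]
Also $(\E|Y|^{\beta/2})^2\leq\E|Y|^{\beta-2}\,\E Y^2$. Adding and using Young's inequality, we obtain $\E|Y|^\beta\leq C\,\E\sigma^\beta$. It remains to bound $\int\sigma^\beta\d p$.

By \eqref{infB}, $\int W_j^\gamma\d p\leq Ch_j^{\gamma-n'}$ for $\gamma>n'$. If $n\geq3$, then $n'<2$, and \eqref{infA} gives $\sigma^2\leq C\max_jW_j^{2-n'}$. Put $\gamma=\beta(2-n')/2$, and take $\beta_0$ so large that $\gamma\geq n+3n'$. By \eqref{infC},
\[
\int\sigma^\beta\d p\leq C\sum_j\int W_j^\gamma\d p\leq C\sum_jh_j^{\gamma-n'}\leq C.
\]
If $n=2$, then $\sigma\leq C$ by \eqref{infA}. Hence $\sigma^\beta\leq C\sigma^4\leq CN\sum_jW_j^4$, whose integral is at most $CN^2$.
\end{proof}

\subsection{An energy estimate}
Here we exchange one sample point with an independent copy, as in the stability arguments of \cite{BE}.

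\begin{lem}\label{lem:energy}
Let $q\geq n+2n'$, $\alpha=q+1$ and $\beta=q^2/(q-1)$. Then
\[
\norm{D}_\alpha\leq C\big(1+\norm{W}_\beta\big)^{q/(q+1)}.
\]
\end{lem}

\begin{proof}
Let $\Phi(t)=|t|^qt$. For $d\geq0$ we have $\Phi(t+d)-\Phi(t)\geq2^{-q}d^\alpha$. Hence \eqref{push} gives
\begin{align}\label{en1}
2^{-q}\norm{D}_\alpha^\alpha\leq\E\int\big[\Phi(w(y))-\Phi(w(x))\big]\d p=\E\int_B\Phi(w)\d(\nu-\mu).
\end{align}
Extend $w$ by zero outside $B$. Let $w^{(j)}$ be the function $w$ computed with $X_j$ replaced by an independent copy, and put
\[
A_j=w(X_j),\qquad A_j'=w^{(j)}(X_j).
\]
The function $w^{(j)}$ has the law of $w$ and is independent of $X_j$. So the right-hand side of \eqref{en1} equals $\sum_j\E[\Phi(A_j)-\Phi(A_j')]$. By comparison, $w^{(j)}\geq u-v_j=w-w_j$ in $B$, and thus $A_j'\geq A_j-h_j$. By H\"older's inequality,
\begin{align}\label{en2}
\norm{D}_\alpha^\alpha\leq C\sum_j\E\,h_j(|A_j|+h_j)^q
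\leq C\Big(\sum_j\E h_j^q\Big)^{1/q}\Big(\sum_j\E(|A_j|+h_j)^\beta\Big)^{q/\beta}.
\end{align}
We have $|A_j|\leq(A_j)_-+(A_j')_++h_j$. By \eqref{push} and \eqref{sandwich},
\begin{align*}
\sum_j\E(A_j)_-^\beta&\leq\E\int w_-^\beta\d\nu=\E\int w(y)_-^\beta\d p\leq\norm{W}_\beta^\beta,\\
\sum_j\E(A_j')_+^\beta&\leq\E\int w_+^\beta\d\mu=\E\int w(x)_+^\beta\d p\leq\norm{W}_\beta^\beta .
\end{align*}
Inserting these bounds and \eqref{infC} in \eqref{en2} completes the proof.
\end{proof}

\subsection{Test functions}
To estimate the bias we compare the average of $\E W$ over a set with its average over a set of twice the measure. The larger set is produced by an obstacle problem, as are Caffarelli's mean value sets for divergence form operators \cite{BH}. Second derivatives are measured by touching, as in \cite{Lin,GuTo}. The point of the next lemma is that touching with multiples of $u$ itself gives a weak $L^2$ bound with a dimensional constant.

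\begin{lem}\label{lem:test}
Let $A\subset B_\Lambda$ have measure $m>0$. There are a nonnegative $z\in C^1(\bar B)$ vanishing on $\partial B$, a continuous compactly supported vector field $\xi$ on $\R^n$, a set $F$ with $|F|=2m$, and a measurable $K:\R^n\to[2,\infty]$, such that:
\begin{enumerate}
\item[(i)] $\dv\xi=\frac121_F-1_A$ in the sense of distributions.
\item[(ii)] $\xi$ and $z(\nabla U)$ vanish a.e.\ outside $F$. In particular $\mu(\{z>0\})\leq2m$.
\item[(iii)] $|\{K>t\}|\leq C_nm/t^2$ for $t\geq2$.
\item[(iv)] If $K(p)<\infty$ and $x=\nabla U(p)$, then for every $x'\in\bar B$,
\[
|z(x')-z(x)-\xi(p)\cdot(x'-x)|\leq K(p)\big[u(x')-u(x)-p\cdot(x'-x)\big].
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The function $z$.} Let $f=\det D^2u$ and $A_0=\nabla U(A)$. As the cofactor matrix is divergence free,
\[
Lz:=\tr\big((D^2u)^{-1}D^2z\big)=f^{-1}\dv\big(\cof(D^2u)\nabla z\big).
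\]
Let $z$ minimize
\[
\int_B\Big(\tfrac12\cof(D^2u)\nabla z\cdot\nabla z+\big(\tfrac12-1_{A_0}\big)fz\Big)\d x
\]
among nonnegative functions in $H^1_0(B)$. The coefficients are smooth and uniformly elliptic, and the source is bounded. So the regularity theory of the obstacle problem \cite[Chapter IV]{KS} gives $z\in W^{2,r}(B)$ for all $r<\infty$, and $Lz\leq\frac12-1_{A_0}$ a.e., with equality a.e.\ on $\{z>0\}$. Since $D^2z=0$ a.e.\ on $\{z=0\}$, almost all of $A_0$ lies in $\{z>0\}$. Therefore
\[
Lz=\tfrac121_{\{z>0\}}-1_{A_0},\qquad|Lz|\leq\tfrac12 .
\]
As $Lu=n$, the maximum principle gives $z\leq-u/(2n)$. Hence, for $\theta\in\partial B$,
\[
\nabla z(\theta)=-\zeta(\theta)\theta\quad\text{with}\quad0\leq\zeta(\theta)\leq\Lambda/(2n).
\]

\emph{The field $\xi$.} For $|p|\leq\Lambda$ put $\xi(p)=\nabla z(\nabla U(p))$, so that $\dv\xi=(Lz)(\nabla U)$ in $B_\Lambda$. For $s\geq\Lambda$ and $\theta\in\partial B$ put
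\[
\xi(s\theta)=\chi(s,\theta)\theta,\qquad
\chi(s,\theta)=-s^{1-n}\Big(\Lambda^{n-1}\zeta(\theta)-\frac{s^n-\Lambda^n}{2n}\Big)_+ .
\]
The two definitions agree on $\partial B_\Lambda$. Outside $B_\Lambda$ we have
\[
\dv\xi=\partial_s\chi+(n-1)\chi/s=\tfrac121_{\{\chi<0\}},\qquad|\chi|/s\leq1/(2n),\qquad0\leq\partial_s\chi\leq1 .
\]
Let $F=\{p\in B_\Lambda:z(\nabla U(p))>0\}\cup\{s\theta:\chi(s,\theta)<0\}$. Then (i) and (ii) hold. The function $b=\dv\xi$ has integral zero, so $|F|=2m$. Moreover $|b|=\frac121_F$ a.e.

\emph{The contact sets.} For real $t$ with $|t|\geq2$, let $T_t(p)=p+\xi(p)/t$. Let $\Gamma_t$ be the closed set of those $p$ for which $\nabla U(p)$ maximizes
\[
x'\mapsto x'\cdot T_t(p)-u(x')-z(x')/t\quad\text{over }\bar B.
\]
We claim that $T_t(\Gamma_t)=\R^n$. Given $\tilde p$, let $x$ maximize $x'\cdot\tilde p-u(x')-z(x')/t$. If $x\in B$, then $\tilde p=T_t(\nabla u(x))$. If $x=\theta\in\partial B$, then $\tilde p=\tilde s\theta$ with $\tilde s\geq\Lambda-\zeta(\theta)/t$. By continuity $\tilde s=s+\chi(s,\theta)/t$ for some $s\geq\Lambda$, and then $\tilde p=T_t(s\theta)$. In both cases $\tilde p=T_t(p)$ with $\nabla U(p)=x$, so $p\in\Gamma_t$.

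Next, for every ball $Y$ we have
\begin{align}\label{area}
|T_t(\Gamma_t\cap Y)|\leq\int_{\Gamma_t\cap Y}\Big(1+\frac b{nt}\Big)^n\d p .
\end{align}
Indeed, in $B_\Lambda$ the map $T_t$ is of class $W^{1,r}$ with $r>n$, so it is differentiable a.e.\ and obeys the area formula \cite{MM}. For a.e.\ $p\in\Gamma_t\cap B_\Lambda$ we have $D^2u+D^2z/t\geq0$ at the interior maximizer $\nabla U(p)$. Hence
\[
DT_t=(D^2u+D^2z/t)(D^2u)^{-1}
\]
has nonnegative eigenvalues, with sum $n+b/t$. Outside $B_\Lambda$, the map $T_t$ is increasing along each ray and keeps its direction. A one-dimensional change of variables in polar coordinates shows that it multiplies volume by
\[
\big(1+\partial_s\chi/t\big)\big(1+\chi/(st)\big)^{n-1}.
\]
These $n$ factors are positive and again have sum $n+b/t$. In both regions \eqref{area} follows from the inequality between the arithmetic and geometric means.

Let $Y$ contain the support of $\xi$. As $T_t$ is the identity outside $Y$, the claim gives $Y\subset T_t(\Gamma_t\cap Y)$. Using \eqref{area}, $\int_Yb=0$ and $1+b/t\geq\frac34$, we get
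\[
|Y|\leq\int_{\Gamma_t\cap Y}\Big(1+\frac bt+C\frac{b^2}{t^2}\Big)\d p\leq|Y|-\tfrac34|Y\setminus\Gamma_t|+\frac{Cm}{t^2}.
\]
Letting $Y$ increase to $\R^n$, we conclude that $|\R^n\setminus\Gamma_t|\leq Cm/t^2$.

Finally, let $K(p)$ be the least $t\in\{2,4,8,\dots\}$ with $p\in\Gamma_t\cap\Gamma_{-t}$, and $K(p)=\infty$ if there is none. Then (iii) follows from the last estimate, and (iv) restates that $p\in\Gamma_{K(p)}\cap\Gamma_{-K(p)}$.
\end{proof}

\subsection{The bias}

\begin{lem}\label{lem:bias}
If $2<\alpha<\beta<\infty$, then $\norm{\E W}_\beta\leq C(1+\norm{D}_\alpha)$.
\end{lem}

\begin{proof}
Put $\bar W=\E W$, $\alpha'=\alpha/(\alpha-1)<2$, and
\[
H=\sup_{0<|A|<\infty}|A|^{-1/\alpha'}\Big|\int_A\bar W\d p\Big|\leq\norm{W}_\alpha<\infty .
\]
Let $A\subset B_\Lambda$ have measure $m>0$, and take the deterministic objects $z,\xi,F,K$ of Lemma \ref{lem:test}. Put
\[
R=z(y)-z(x)-\xi(p)\cdot(y-x).
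\]
By \eqref{push}, $\E\int(z(y)-z(x))\d p=\E\int z\d(\nu-\mu)=0$. Since $y-x=\nabla W$, property (i) gives
\begin{align}\label{meanvalue}
\E\int R\d p=\frac12\int_F\bar W\d p-\int_A\bar W\d p .
\end{align}
By (iv) and \eqref{bregman}, $|R|\leq KD$. By (ii), $R$ vanishes a.e.\ outside the subset $G$ of the product space where $p\in F$ or $z(y)>0$. The measure of $G$ is at most
\[
|F|+\E\,\nu(\{z>0\})=2m+\mu(\{z>0\})\leq4m .
\]
Since $\alpha'<2$, property (iii) yields
\[
\int_GK^{\alpha'}\leq2^{\alpha'}4m+Cm\int_2^\infty t^{\alpha'-3}\d t\leq Cm .
\]
H\"older's inequality in \eqref{meanvalue} now shows that
\[
\Big|\int_A\bar W\d p\Big|\leq\tfrac12H(2m)^{1/\alpha'}+C\norm{D}_\alpha m^{1/\alpha'}=\big(2^{-1/\alpha}H+C\norm{D}_\alpha\big)m^{1/\alpha'}.
\]
Outside $B_\Lambda$ we have $w(x)=0$, and so $0\leq W\leq D$ by \eqref{sandwich}. Splitting a general set into its parts inside and outside $B_\Lambda$, we obtain $H\leq2^{-1/\alpha}H+C\norm{D}_\alpha$. Thus $H\leq C\norm{D}_\alpha$.

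Taking $A=\{\pm\bar W>t\}$ gives $|\{|\bar W|>t\}|\leq2(H/t)^\alpha$. As $\bar W$ is $2$-Lipschitz, $|\bar W|$ exceeds half its supremum on a set of measure at least $c\norm{\bar W}_\infty^n$. Hence $\norm{\bar W}_\infty^{n+\alpha}\leq CH^\alpha$, and so $\norm{\bar W}_\infty\leq C(1+H)$. Integrating the distribution function,
\[
\norm{\bar W}_\beta^\beta\leq CH^\alpha\norm{\bar W}_\infty^{\beta-\alpha}\leq C(1+H)^\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} under \eqref{model}]
Take $q\geq\max(n+2n',\beta_0,k,2/\varepsilon)$, and let $\alpha,\beta$ be as in Lemma \ref{lem:energy}. Then $2<\alpha<\beta$. Lemmas \ref{lem:bias} and \ref{lem:energy} give
\[
\norm{W}_\beta\leq\norm{W-\E W}_\beta+C\big(1+\norm{W}_\beta\big)^{q/(q+1)}.
\]
Since $\norm{W}_\beta$ is finite, Young's inequality yields $\norm{W}_\beta\leq C(1+\norm{W-\E W}_\beta)$. Each realization of $W$ is $2$-Lipschitz and has the same supremum norm as $w$. Therefore $\norm{w}_\infty^{\beta+n}\leq C\int|W|^\beta\d p$. By Lemma \ref{lem:fluct},
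\[
\E\norm{w}_\infty^{\beta+n}\leq C\quad\text{if }n\geq3,\qquad\E\norm{w}_\infty^{\beta+2}\leq CN^2\quad\text{if }n=2.
\]
As $\beta\geq\max(k,2/\varepsilon)$, the theorem follows in this case.
\end{proof}

\section{Summary and conclusions}\label{sec:summary}

For Lipschitz sources and zero boundary values, the order $\delta^{-n^2}$ of the number of evaluations required by the estimate of \cite{NV} is optimal among deterministic methods. With random points the optimal order is $\delta^{-n^2/(n+1)}$ for $n\geq3$, and $\delta^{-4/3+o(1)}$ for $n=2$. The gain comes from Theorem \ref{thm:main}, by which independent sampling errors do not accumulate beyond the effect of one atom when $n\geq3$.

Several questions remain. We have not removed the factor $N^\varepsilon$ in the plane. It enters only through Lemma \ref{lem:fluct}, where $n'=2$ is the critical exponent. For additive Gaussian noise we have only a lower bound. Finally, our methods solve a Monge-Amp\`ere problem with a partly atomic right-hand side, and we have not estimated the cost of doing so. Nor do we claim that training a network on the pointwise least-squares loss attains these rates.

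\appendix
\section{Reduction to a smooth solution on the ball}\label{app}

We deduce Theorem \ref{thm:main} from the case \eqref{model}. By John's lemma there is an affine map $T$ with $B_{1/(2n)}\subset T\Omega\subset B_{1/2}$. Choose $c$ in \eqref{affine} so that $c^na=|\det T|$. Then $1/c\leq C_n(a|\Omega|)^{1/n}$. We may therefore assume that $\Omega\subset B_{1/2}$ and $a=1$, and must bound the $k$-th moment norm of $\norm{u-v}_\infty$ by $C\kappa_N$, where $u=S(\mu)$ and $v=S(\nu)$.

\emph{Extension.} Let $\Omega'\Subset\Omega$ be open and convex. The supremum $u_*$ of the supporting affine functions of $u$ at points of $\Omega'$ is convex and Lipschitz on $\R^n$, and equals $u$ on $\Omega'$. For large $\Lambda$, the convex function
\[
\hat u=\max\big\{u_*-\tfrac\Lambda4,\ \tfrac\Lambda2(|x|^2-1)\big\}
\]
equals $u-\Lambda/4$ on $\Omega'$ and equals $\frac\Lambda2(|x|^2-1)$ for $\frac34\leq|x|\leq2$. Let $\hat\mu=M\hat u$ on $B$, so that $\hat\mu=\mu$ on $\Omega'$. Let $\pi_j$ be the law of $X_j$ restricted to $\Omega'$, and put
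\[
\hat\mu_0=\hat\mu-\sum_j\pi_j\geq0,\qquad\hat\nu=\hat\mu_0+\sum_{j:\,X_j\in\Omega'}\delta_{X_j}.
\]
Then $\E\hat\nu=\hat\mu$, and $\hat\nu=\nu$ on $\Omega'$. Let $\hat v$ solve $M\hat v=\hat\nu$ in $B$ with zero boundary values.

\emph{Smoothing.} Let $\phi_i$ be a radial mollifier supported in $B_{1/i}$. For large $i$ and suitable constants $c_i\to0$, the functions
\[
u^i=\big(1-\tfrac1i\big)\hat u*\phi_i+\tfrac\Lambda{2i}|x|^2-c_i
\]
satisfy \eqref{model} and converge uniformly on $\bar B$ to $\hat u$. The measures $\mu^i=Mu^i$ converge weakly to $\hat\mu$, and all of them, like $\hat\mu$, have mass $|B_\Lambda|$. So they converge in the Wasserstein distance $W_1$. Hence there are Markov kernels $P_i$ on $B$ which carry $\hat\mu$ to $\mu^i$ and satisfy
\[
\iint|x-x'|\,P_i(x,\mathrm dx')\d\hat\mu(x)\to0 .
\]
Define $\nu^i$ from $\hat\nu$ by applying $P_i$ to the measure $\hat\mu_0$ and moving each $X_j\in\Omega'$ independently according to $P_i$. The other $X_j$ are placed outside $B$. Then $\E\nu^i=\mu^i$, so the case proved in Section \ref{sec:error} applies to $\nu^i$. Moreover $\E\,W_1(\nu^i,\hat\nu)\to0$. Along a subsequence, almost surely $\nu^i\to\hat\nu$ weakly, and the corresponding solutions converge uniformly to $\hat v$. Fatou's lemma gives
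\begin{align}\label{hat}
\big(\E\norm{\hat v-\hat u}_{L^\infty(B)}^k\big)^{1/k}\leq C\kappa_N,
\end{align}
with $C$ independent of $\Omega'$ and $\Lambda$.

\emph{Restriction.} The functions $\hat v+\Lambda/4$ and $v$ have the same Monge-Amp\`ere measure in $\Omega'$. By the comparison principle, the modulus of their difference on $\bar\Omega'$ is largest on $\partial\Omega'$. Since $\hat u+\Lambda/4=u$ on $\bar\Omega'$, it follows that
\[
\norm{u-v}_{L^\infty(\Omega)}\leq2\norm{\hat v-\hat u}_{L^\infty(B)}+\sup_{\Omega\setminus\Omega'}|u-v| .
\]
Comparing both $u$ and $v$ with $S(0)$ in \eqref{alex}, we have
\[
|u(x)-v(x)|^n\leq C(\mu_0(\Omega)+N)\,d(x,\partial\Omega).
\]
The supremum over $\Omega\setminus\Omega'$ therefore tends to zero, uniformly in the sample, as $\Omega'$ exhausts $\Omega$. Together with \eqref{hat}, this proves Theorem \ref{thm:main}. \qed

\end{document}
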